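\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}

\title{On the identification of biologic pleiotropy among binary traits\\
from a single randomized individual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locus that changes two traits may act directly on both (biologic pleiotropy),
or on one trait that then changes the other (mediated pleiotropy). We show that,
for binary traits, randomization can establish biologic pleiotropy without
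assumptions on confounding, and can do so in a named individual who is observed
once. For a trial of one locus, detection is impossible with two genotypes, and
with three we give the sharp lower bound on the proportion of individuals with
biologic pleiotropy. Our main result is a concentration inequality that lets the
loci of one individual take the place of the participants in such a trial. It
requires $n$ independently randomized loci, with genotype probabilities bounded
away from zero, and holds for every acyclic mechanism, however the loci interact
and the traits affect each other. With three genotypes it gives an explicit lower
confidence bound on the number of biologically pleiotropic loci in the
individual. The bound is optimal up to a term of order $\sqrt n$ when the data
consist of independent locus--trait blocks. For any fixed number of genotypes we
also obtain a confidence set for the distribution of the number of direct targets
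per locus. It converges to the sharp set at rate $n^{-1/2}$ when the blocks are
independent and identically distributed and unrecorded binary traits are allowed.
\end{abstract}

\textbf{Keywords} --- concentration inequalities, design based inference, direct
effects, mediation, partial identification, pleiotropy.

\section{Introduction}

\subsection{Biologic and Mediated Pleiotropy}

Geneticists distinguish two ways in which a variant can affect a pair of traits
\citep{solovieff}. Under biologic pleiotropy, each trait is reached by a pathway
that avoids the other. Under mediated pleiotropy, the variant acts on one trait,
and that trait acts on the second. The distinction decides whether holding the
first trait fixed would remove the effect on the second. Established methods for
drawing it use conditional independence or linear models, with assumptions about
confounding or about the distribution of effects \citep{schadt,millstein,bowden}.
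Tests for association with several traits \citep{biswas} do not address it.

\citet{zaidi} gave a counterfactual definition of individual level pleiotropy and
showed that it can be detected under randomization alone. Their result leaves two
questions. As they point out, their condition does not say which kind of
pleiotropy is present. It also concerns unnamed members of a population, and says
nothing about the mechanism in any particular individual. This paper answers both
questions for binary traits.

Our first contribution concerns a trial of one locus. With two genotypes, no
observed distribution implies biologic pleiotropy in anyone. With three, the
number available at a diploid biallelic locus, some do, and we give the sharp
lower bound on the proportion of such individuals (Theorem~\ref{thm:one}).

Our second and main contribution removes the population. Suppose that $n$ loci of
one individual are randomized independently and that the traits are measured
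once. One would like to treat the loci as $n$ participants. But they share one
organism, and a change at one locus may alter every trait and the action of every
other locus. Theorem~\ref{thm:main} shows that the inequalities of a single locus
trial nevertheless hold across the loci of the individual, up to an error of
order $\sqrt n$, for every acyclic mechanism. The result is a finite sample lower
confidence bound on the number of biologically pleiotropic loci in that
individual (Corollary~\ref{cor:three}). When the data consist of independent
locus--trait blocks, no valid method can improve on it by more than a term of
order $\sqrt n$ (Theorem~\ref{thm:sharp}).

We also give sharper bounds under monotonicity (Theorem~\ref{thm:mono}). Finally,
we treat the whole distribution of the number of direct targets per locus. For
independent and identically distributed blocks, and with unrecorded binary traits
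allowed, one individual yields in the limit exactly the identified set of an
infinitely large trial (Theorem~\ref{thm:spectrum}).

\section{Quantification of individual level biologic pleiotropy}

\subsection{Notation and assumptions}

Let $X=(X_1,\dots,X_n)$ be the genotype at $n$ loci, or any list of $n$
treatments. Locus $i$ takes values in a finite set $\cX_i$ with at least two
elements. There are finitely many traits, and trait $j$ has $q_j$ levels,
$2\le q_j<\infty$. Write $Y_x(\omega)$ for the vector of traits that individual
$\omega$ would have under genotype $x$. Each individual has an acyclic
\emph{mechanism}, that is, an ordering of the traits and functions $f_j$ with
\[
Y^j_x=f_j(x,Y_x^{<j}),
\]
where $Y^{<j}_x$ lists the traits that precede $j$. The ordering and the functions
are unknown and may differ arbitrarily between individuals. Environment,
unmeasured confounders and noise are all part of $\omega$. A \emph{population} is
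a probability distribution over mechanisms.

\begin{definition}[Biologic pleiotropy]\label{def:bio}
Trait $j$ is a \emph{direct target} of locus $i$ in individual $\omega$ if
\[
f_j(x,Y^{<j}_{x''})\ne f_j(x',Y^{<j}_{x''})
\]
for some genotypes $x,x',x''$ such that $x$ and $x'$ differ only at locus $i$.
Let $S_i$ be the set of direct targets, $D_i=|S_i|$ their number, and
$N_i=\prod_{j\in S_i}q_j$ the number of their joint levels. Locus $i$ is
\emph{biologically pleiotropic} in $\omega$ if $D_i\ge2$. The number of such loci
is $B(\omega)$.
\end{definition}

Thus a direct target responds to the locus while the earlier traits are held at
values that they can naturally take. As usual in mediation analysis, ``direct''
is relative to the listed traits. If a binary trait is a dichotomized measurement,
a pathway through the underlying measurement counts as direct.

For binary traits $N_i=2^{D_i}$. If two genotypes differ only at locus $i$ and
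give the same values on $S_i$, then induction along the ordering shows that they
give the same values of all traits. Hence
\begin{equation}\label{eq:values}
\text{with the other loci fixed, $Y_x(\omega)$ takes at most $N_i$ values as $x_i$ varies.}
\end{equation}

We say that $X$ is \emph{randomized} if $X_1,\dots,X_n$ are independent of each
other and of $\omega$, with known laws $\pi_i$ satisfying $\pi_i(x)\ge p>0$ for all
$x\in\cX_i$. We observe $X$ and $Y=Y_X(\omega)$. The symbol $P_\omega$ denotes
probability over the randomization, with the individual held fixed. A confidence
statement is \emph{valid for every individual} at level $1-\alpha$ if it is true
with $P_\omega$-probability at least $1-\alpha$ for every mechanism. No
independence between counterfactuals is assumed anywhere. All proofs are in the
Appendix.

\subsection{Identification of biologic pleiotropy under randomization of one locus}

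Take $n=1$ and write $p_x(y)=P(Y=y\mid X=x)$. For three genotypes $0,1,2$, put
\begin{equation}\label{eq:delta}
\delta=\Big[\sum_y\max\Big\{p_0(y),\,p_1(y),\,p_2(y),\,
\frac{p_0(y)+p_1(y)+p_2(y)}2\Big\}-2\Big]_+ ,
\end{equation}
where $[t]_+=\max(t,0)$.

\begin{theorem}\label{thm:one}
Suppose that one locus is randomized and that the traits are binary.
\begin{enumerate}
\item[(a)] With two genotypes, every observed distribution is produced by a
population in which nobody has biologic pleiotropy.
\item[(b)] With three genotypes, the least value of $P(D_1\ge2)$ among populations
that produce the observed distribution is $\delta$.
\end{enumerate}
Both statements remain true if the ordering of the traits is known.
\end{theorem}

Part (a) shows that the limitation noted by \citet{zaidi} belongs to the two arm
design and cannot be removed by a better inequality. Instrumental inequalities
\citep{pearl,song} and the sharp tests of \citet{kwon} can refute the claim that a
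specified set of traits mediates the effect in everybody. By part (a), with two
arms they cannot place two direct effects in the same person.

The condition $\delta=0$ is known in another language. It says that a channel with
three inputs can be simulated with one bit and shared randomness, and it is a case
of Theorem~1(ii) of \citet{doolittle}. Their ambiguous guessing game is also the
score used in Corollary~\ref{cor:three} below. Theorem~\ref{thm:one} adds the
causal interpretation and shows that the size of the violation is exactly the
least proportion of individuals.

\section{Identification of biologic pleiotropy in a single individual}

\subsection{A concentration inequality for arbitrary mechanisms}

Before seeing the data, the analyst chooses for each locus a finite set $\cA_i$ of
\emph{calls}, a rule $a_i(Y)\in\cA_i$ that makes a call from the traits, and a
score $\varphi_i:\cX_i\times\cA_i\to[0,1]$. For example, the call may be a guess of
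$X_i$ and the score may record whether it is right. A rule may use all the traits.
Define
\begin{equation}\label{eq:v}
v_i(N)=\max_{A\subseteq\cA_i,\ 1\le|A|\le N}\ E\max_{a\in A}\varphi_i(X_i,a),
\qquad N=1,2,\dots,\infty .
\end{equation}
This is the best mean score attainable through a signal with $N$ levels. It is
known from the design.

\begin{theorem}\label{thm:main}
Suppose $X$ is randomized. There is a constant $C$, depending only on $p$, such
that the following hold for every individual $\omega$, all rules and scores, and
all $t>0$.
\begin{enumerate}
\item[(a)]
$\displaystyle
P_\omega\Big\{\sum_{i=1}^n\varphi_i\big(X_i,a_i(Y)\big)>\sum_{i=1}^n v_i(N_i)+t\Big\}
\le C\exp\Big(-\frac{t^2}{Cn}\Big).$
\item[(b)]
$\displaystyle
P_\omega\Big\{\sum_{i=1}^n\varphi_i\big(X_i,a_i(Y)\big)>
\sum_{i:D_i\le1}v_i(N_i)+\sum_{i:D_i\ge2}v_i(\infty)+t\Big\}
\le\exp\Big(-\frac{2t^2}{n}\Big).$
\end{enumerate}
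\end{theorem}

The total score is observed, while the $N_i$ describe the mechanism of $\omega$. A
high score therefore forces many of the $N_i$ to be large. Part (a) distinguishes
all values of $N_i$, although the constant in our proof is large. Part (b) is
enough for counting pleiotropic loci, and it has the constant of Hoeffding's
inequality for $n$ independent participants.

By \eqref{eq:values}, the $i$th score has mean at most $v_i(N_i)$. The content of
the theorem is the tail bound, which is what permits inference from one
observation. It does not follow from \eqref{eq:values}, as the next example shows.

\begin{example}\label{ex:hat}
Let each $X_i$ be uniform on $\{0,1,2\}$. Suppose that the traits display all of
$X$ when $\sum_iX_i$ is divisible by $3$, and show a fixed blank pattern otherwise.
With the other loci fixed, each locus produces exactly two trait vectors. For the
score $\ind(a=x)$ we have $v_i(2)=2/3$. Yet with probability $1/3$ all $n$ calls are
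right. So Theorem~\ref{thm:main} is false if $N_i$ is replaced by the largest number
of trait vectors that locus $i$ produces at a fixed background.
\end{example}

Concentration inequalities for dependency graphs \citep{janson} and for read-$k$
families \citep{gavinsky} require each random input to influence few summands.
Inference under unknown interference restricts total effects in a similar way
\citep{savje}. Here a locus with a single direct target can influence every
summand, and one trait can be a direct target of every locus.

The proof has three parts. When no two loci share a target, the moment generating
function is bounded by a product over loci; this step follows the direct product
arguments for decision trees of \citet{shaltiel} and \citet{drucker}. Next, the loci
are split into a bounded number of classes, within which the target sets become
disjoint once a few widely shared traits are held fixed. Removing elements of high
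degree in this way is familiar from cell probe lower bounds \citep{viola}. Holding
those traits fixed requires a union bound over their values, which can cost an
amount proportional to $n$. The last part shows that this cost is always repaid: a
locus that spends one of its targets on a widely shared trait loses a definite
amount of attainable score. This cancellation gives the rate $\sqrt n$.

\subsection{The number of biologically pleiotropic loci}

Let $\cX_i=\{0,1,2\}$. Each rule either guesses the genotype or abstains, so that
$a_i(Y)\in\{0,1,2,?\}$. Put
\begin{equation}\label{eq:score}
Z_i=\frac{\ind\{a_i(Y)=X_i\}+\tfrac12\ind\{a_i(Y)={?}\}}{\pi_i(X_i)}-2 .
\end{equation}
The analyst may also leave out any loci chosen in advance, setting $Z_i=0$ there.

\begin{corollary}\label{cor:three}
Suppose $X$ is randomized, each locus has three genotypes, and the traits are
binary. Then
\[
\widehat B=\sum_{i=1}^nZ_i-\frac1p\sqrt{\frac{n\log(1/\alpha)}2}
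\]
satisfies $P_\omega\{B(\omega)\ge\widehat B\}\ge1-\alpha$ for every individual
$\omega$.
\end{corollary}

The rules may be fitted in a separate cohort. Poor rules cost power but do not
affect validity. To assess power, say that an observed distribution has
\emph{independent blocks} if the traits divide into blocks
$Y^{(1)},\dots,Y^{(n)}$ such that the pairs $(X_i,Y^{(i)})$ are independent. This is
a property of the observed distribution, and the mechanisms behind it need not
respect the blocks. Let $\delta_i$ be the value of \eqref{eq:delta} for the $i$th
pair.

\begin{theorem}\label{thm:sharp}
In the setting of Corollary~\ref{cor:three}, let the individual be drawn from a
population whose observed distribution has independent blocks. Fix $p$ and $\alpha$.
\begin{enumerate}
\item[(a)] There are rules, determined by the observed distribution, for which
$\widehat B=\sum_i\delta_i+O_P(\sqrt n)$.
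\item[(b)] Every lower confidence bound $\widetilde B$ for $B(\omega)$ that is valid
for every individual at level $1-\alpha$ satisfies, for all $t>0$,
\[
P\Big\{\widetilde B>\sum_i\delta_i+t\sqrt n\Big\}\le\alpha+e^{-2t^2}.
\]
\end{enumerate}
\end{theorem}

Part (b) applies even to procedures that know the observed distribution exactly.
Thus $\sum_i\delta_i$ is, to first order, the number of biologically pleiotropic
loci that randomization can establish in the individual.

\section{Identification of biologic pleiotropy with monotonicity assumptions}

Let $x_i\in\{0,1,2\}$ count copies of an allele. Call an individual \emph{monotone}
if every component of $Y_x(\omega)$ is nondecreasing in every $x_i$. Randomization
does not guarantee this. When it is credible, much smaller effects can be detected.
For one locus put
\[
\delta^{\mathrm{mon}}=\sum_y\big[p_1(y)-p_0(y)-p_2(y)\big]_+ .
\]
For $n$ loci, fix sets $F_i$ of trait vectors in advance, let $s(1)=1$ and
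$s(0)=s(2)=-1$, and put
\[
W_i=\ind(Y\in F_i)\,s(X_i)/\pi_i(X_i).
\]

\begin{theorem}\label{thm:mono}
Suppose $X$ is randomized, each locus has three genotypes, the traits are binary,
and every individual is monotone.
\begin{enumerate}
\item[(a)] For $n=1$, the least value of $P(D_1\ge2)$ among monotone populations
that produce the observed distribution is $\delta^{\mathrm{mon}}$.
\item[(b)] For any fixed $0<\theta\le p/2$ and every monotone $\omega$, with
$P_\omega$-probability at least $1-\alpha$,
\[
B(\omega)\ge\sum_iW_i-\theta\sum_iW_i^2-\frac{\log(1/\alpha)}\theta .
\]
\item[(c)] For independent blocks, Theorem~\ref{thm:sharp} holds with this bound in
place of $\widehat B$ (for suitable $F_i$ and $\theta$), with
$\delta_i^{\mathrm{mon}}$ in place of $\delta_i$, and with validity required only
for monotone individuals.
\end{enumerate}
\end{theorem}

Under monotonicity, then, a trial of one locus implies biologic pleiotropy exactly
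when some trait pattern has a higher probability among heterozygotes than the sum of
its probabilities in the two homozygous groups.

\section{Numerical Illustration}

Both examples in Table~\ref{tab:ex} are hypothetical, and each involves two binary
traits per locus.

\begin{table}[ht]
\centering
\caption{Probabilities of the four trait patterns, by genotype}\label{tab:ex}
\medskip
\begin{tabular}{c cccc c cccc}
\toprule
&\multicolumn{4}{c}{Incomplete penetrance}&&\multicolumn{4}{c}{Rare monotone traits}\\
Genotype&00&10&01&11&&00&10&01&11\\
\midrule
0&0.5&0.5&0&0&&0.97&0.01&0.01&0.01\\
1&0.5&0&0.5&0&&0.93&0.05&0.01&0.01\\
2&0.5&0&0&0.5&&0.93&0.01&0.01&0.05\\
\bottomrule
\end{tabular}
\end{table}

In the left panel $\delta=1/4$. Suppose that one unit receives $3000$ independent
uniform three level treatments, that $1500$ of its blocks show the pattern $00$, and
that the other $1500$ show the pattern of the level received. Abstaining on $00$
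gives $\sum_iZ_i=750$. With $\alpha=0.05$ the margin in Corollary~\ref{cor:three} is
$201.1$. With 95 percent confidence, at least $549$ of the treatments act directly
on two or more traits in this unit.

Simpler arguments give nothing here. We have $\sum_y\max_xp_x(y)=2$, which does not
exceed the number of levels of one binary trait. Each block carries
$\frac12\log_23\approx0.79$ bits about its locus. An entropy bound of the kind given
by \citet{finkelstein} therefore requires only $0.79n$ direct targets in total,
fewer than one per locus.

In the right panel $\delta=0$, so nothing follows from randomization alone. The
distribution is compatible with monotonicity, and $\delta^{\mathrm{mon}}=0.03$.

\section{Generalizations and Extensions}

\subsection{The Distribution of the Number of Direct Targets}

Suppose now that all loci have the same $k$ genotypes and the same law $\pi$. Each
locus has its own block $Y^{(i)}$ of $b$ recorded binary traits, and the mechanism
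may contain any number of further binary traits that are not recorded. Put
$r=\lceil\log_2k\rceil$. Since $r$ unrecorded traits can encode the genotype, we
pool the values $D_i\ge r$. The \emph{spectrum} of $\omega$ is the empirical
distribution $\nu_\omega$ of $\min(D_i,r)$ over the loci.

For $0\le d\le r$, let $\cC_d$ be the convex hull of the laws of $(X_1,g(X_1))$,
where $g$ ranges over maps into $\{0,1\}^b$ that take at most $2^d$ values. Up to
the weights $\pi$, these are the signaling polytopes of \citet{doolittle}. For a
distribution $\nu$ on $\{0,\dots,r\}$ and a law $Q$ of one locus and its block,
with first margin $\pi$, put
\[
\cC(\nu)=\Big\{\sum_d\nu_dQ_d:\ Q_d\in\cC_d\Big\},\qquad
\cN(Q)=\{\nu:\ Q\in\cC(\nu)\}.
\]
Let $\widehat Q$ be the empirical law of the $n$ pairs $(X_i,Y^{(i)})$ in one
individual. Distances between spectra are Euclidean, and $d_{\rm TV}$ is total
variation distance.

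\begin{theorem}\label{thm:spectrum}
Suppose $X$ is randomized, in the setting just described.
\begin{enumerate}
\item[(a)] In a trial of one locus with observed law $Q$, the set of possible
population distributions of $\min(D_1,r)$ is exactly $\cN(Q)$.
\item[(b)] There is a constant $c=c(k,b,\pi)$ such that
\[
\widehat\cN=\Big\{\nu:\ d_{\rm TV}\big(\widehat Q,\cC(\nu)\big)
\le\sqrt{c\log(c/\alpha)/n}\Big\}
\]
satisfies $P_\omega(\nu_\omega\in\widehat\cN)\ge1-\alpha$ for every individual
$\omega$.
\item[(c)] Let the individual be drawn from a population in which the pairs
$(X_i,Y^{(i)})$ are independent with common law $Q$. Then the largest distance from
a point of $\widehat\cN$ to $\cN(Q)$ is $O_P(n^{-1/2})$. Conversely, for each
$\nu\in\cN(Q)$ and $t>0$, any confidence set for $\nu_\omega$ that is valid for
every individual at level $1-\alpha$ contains a point within $t/\sqrt n$ of $\nu$
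with probability at least $1-\alpha-t^{-2}$.
\end{enumerate}
\end{theorem}

For example, minimizing $\sum_{d\ge3}\nu_d$ over $\widehat\cN$ is a linear program.
It bounds from below the fraction of loci that act directly on at least three
traits in this individual.

\subsection{Linked Loci and the Limits of Randomization}

Independence of the loci can be weakened. Suppose that $X$ is a Markov chain with
known law, independent of $\omega$, and that every genotype has probability at least
$p$ given the neighboring loci. Given the even numbered loci, the odd numbered loci
are independent, and conversely. Fixing some loci creates no new direct targets. So
Corollary~\ref{cor:three} applies to each half, with $\pi_i$ replaced by the
conditional law and $\alpha$ by $\alpha/2$, and the two bounds may be added. We make
no optimality claim in this case.

Two limits cannot be removed. Some restriction on the levels of the traits is
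necessary, since one unrecorded trait that copies $X_i$ could be the only direct
target of locus $i$. Also, randomizing the genotype can never establish
\emph{mediated} pleiotropy. The mechanism $f_j(x,\cdot)=Y^j_x(\omega)$ reproduces
every $Y_x(\omega)$, and in it no trait affects another.

\section{Conclusion}

For binary traits, biologic pleiotropy can be established from randomization of
the genotype, with no assumption about confounding between traits. In a trial of one
locus, three genotypes are necessary and can be sufficient. With many independently
randomized loci the conclusion can be attached to one observed individual, whatever
that individual's acyclic mechanism. For distributions with independent blocks the
bounds are optimal to first order. We have not determined the optimal bounds for
other observed distributions. Nor have we determined the sharp spectrum when all
traits are known to be recorded; there Theorem~\ref{thm:spectrum}(b) remains valid
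but may be conservative.

\section{Appendix}

\subsection{Two lemmas}

Say that a mechanism \emph{respects} sets $(S_i)$ if $f_j$ does not depend on $x_i$,
at any values of its other arguments, unless $j\in S_i$. Redefine each $f_j$ to be
constant at those values of the earlier traits that occur under no genotype. This
changes no $Y_x$, and afterwards the mechanism respects its sets of direct targets.
We assume this has been done.

We use Hoeffding's lemma \citep{hoeffding}: if $V$ lies in an interval of length
one, then $Ee^{\lambda V}\le\exp(\lambda EV+\lambda^2/8)$.

\begin{lemma}[Disjoint targets]\label{lem:disjoint}
Let the $X_i$ be independent, and let the mechanism respect pairwise disjoint sets
$S_i$, with $N_i=\prod_{j\in S_i}q_j$. For all functions
$e_i:\cX_i\times\cA_i\to[0,\infty)$ and all rules $a_i$,
\[
E\prod_ie_i\big(X_i,a_i(Y_X)\big)\le
\prod_i\ \max_{1\le|A|\le N_i}E\max_{a\in A}e_i(X_i,a).
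\]
\end{lemma}

\begin{proof}
For $w\ge0$ put $V(w,N)=\max_{1\le|A|\le N}\sum_x\max_{a\in A}w(x,a)$. We show that
\[
\sum_x\prod_iw_i\big(x_i,a_i(Y_x)\big)\le\prod_iV(w_i,N_i)
\]
for all nonnegative $w_i$. The lemma is the case $w_i=\pi_ie_i$.

Use induction on the number of traits. With no traits, the calls are constant and
the sum factorizes. If the first trait lies in no $S_i$, it is constant, and we
substitute its value. Otherwise it lies in exactly one set, say $S_1$, and is a
function of $x_1$ alone. Let it have $q$ levels, and let $E_h\subseteq\cX_1$ be the
set on which it equals $h$. Substituting $h$ gives a mechanism with one trait fewer,
which agrees with the original whenever $x_1\in E_h$. By induction, these $x$
contribute at most
\[
V(w_1\ind_{E_h},N_1/q)\prod_{i>1}V(w_i,N_i).
\]
The sets $E_h$ partition $\cX_1$, and the union of the $q$ optimal lists has at most
$N_1$ elements. Hence $\sum_hV(w_1\ind_{E_h},N_1/q)\le V(w_1,N_1)$.
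\end{proof}

\begin{lemma}[Partition of the loci]\label{lem:partition}
Let $r\ge1$ and $R\ge2$ be integers, and let $(S_i)_{i\in J}$ be a finite family of
sets of size at most $r$. There are a subset $J_1\subseteq J$, a partition of $J$
into at most $2rR^r$ classes $I$, and sets $H_I\subseteq\bigcup_{i\in J}S_i$ such
that:
\begin{enumerate}
\item[(i)] within each class $I$, the sets $S_i\setminus H_I$ are pairwise disjoint;
\item[(ii)] for each class, either $I\cap J_1=\emptyset$ and $H_I=\emptyset$, or
$I\subseteq J_1$ and $H_I$ meets $S_i$ for every $i\in I$;
\item[(iii)] $\sum_I|H_I|\le2r^3|J_1|/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $J_0=J$ and $H_0=\emptyset$. For $s=0,\dots,r$, let $G_s$ be the set of elements
outside $H_s$ that belong to $S_i$ for more than $R^{r-s}$ indices $i\in J_s$. Put
\[
H_{s+1}=H_s\cup G_s,\qquad J_{s+1}=\{i\in J_s:\ S_i\cap G_s\ne\emptyset\}.
\]
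The sets $G_0,\dots,G_r$ are disjoint and $|S_i|\le r$, so $J_{r+1}=\emptyset$.

If $i\in J_s\setminus J_{s+1}$, then $S_i\setminus H_s$ meets $S_{i'}$ for at most
$r(R^{r-s}-1)$ other indices $i'\in J_s$. Greedy coloring therefore divides
$J_s\setminus J_{s+1}$ into at most $rR^{r-s}$ classes that satisfy (i) with
$H_I=H_s$. In total there are at most $2rR^r$ classes. Property (ii) holds because
$H_0=\emptyset$, while $J_s\subseteq J_1$ and $G_0\subseteq H_s$ for $s\ge1$.

Counting incidences gives $|G_s|R^{r-s}\le r|J_{s+1}|\le r|J_1|$. Hence
$|H_s|\le2r|J_1|R^{s-1-r}$ for $s\ge1$. The classes at each of the levels
$s=1,\dots,r$ thus contribute at most $2r^2|J_1|/R$ to the sum in (iii).
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Suppose $x\mapsto Y_x$ takes at most two values, and fix any ordering of the traits.
If there is one value, take all $f_j$ constant. If there are two, let $j$ be the
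first trait at which they differ. The earlier traits are constant, and the later
traits are functions of trait $j$. In both cases the map is produced by a mechanism
with $D_1\le1$. Applying this to any coupling of $p_0$ and $p_1$ proves (a).

By this construction and \eqref{eq:values}, the minimum in (b) is the least
probability that $Y_0,Y_1,Y_2$ are all distinct, over all couplings. Write
$\sigma(y)=\sum_xp_x(y)$ and $\mu(y)=\max_xp_x(y)$. The probability that at least two
of the $Y_x$ equal $y$ is at most
\[
\tau(y)=\min\{\sigma(y)/2,\ \sigma(y)-\mu(y)\}.
\]
The first bound is Markov's inequality. The second holds because at least one of the
two arms other than a maximizing arm must equal $y$. Since $\sum_y\sigma(y)=3$, we
have $[1-\sum_y\tau(y)]_+=\delta$. This proves the lower bound.

To attain it, we choose masses $c_{xx'}(y)\ge0$ for the three unordered pairs of
arms. If $\mu(y)\le\sigma(y)/2$, put
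$c_{xx'}(y)=\{p_x(y)+p_{x'}(y)-p_{x''}(y)\}/2$, where $x''$ is the third arm.
Otherwise let $x$ be the maximizing arm, put $c_{xx'}(y)=p_{x'}(y)$ for $x'\ne x$,
and give the remaining pair mass zero. In both cases the three masses sum to
$\tau(y)$, and $\sum_{x'\ne x}c_{xx'}(y)\le p_x(y)$ for every arm $x$. If
$\sum_y\tau(y)>1$, scale all the masses down to total one.

Take disjoint subpopulations of sizes $c_{xx'}(y)$ and set $Y_x=Y_{x'}=y$ on each.
For each $x$, the unused part of $p_x$ has the same total mass as the individuals
whose $Y_x$ is still unassigned, so it can be distributed among them. Two arms then
agree with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\bar\varphi_i(x)=\max_a\varphi_i(x,a)$, so that
$E\bar\varphi_i(X_i)=v_i(\infty)$. For loci with $D_i\ge2$, bound the score by
$\bar\varphi_i(X_i)$, and condition on these loci.

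Group the other loci by their single target, placing each locus without a target in
a group of its own. Regard a group $G$ as one locus, whose call is the vector of its
members' calls. The groups have disjoint targets, and all members of $G$ have the
same value $N$ of $N_i$. For $\lambda>0$ and any list $A$ of at most $N$ call
vectors, independence and Hoeffding's lemma give
\[
E\max_{a\in A}\prod_{i\in G}e^{\lambda\varphi_i(X_i,a_i)}
\le\prod_{i\in G}E\max_{a\in A}e^{\lambda\varphi_i(X_i,a_i)}
\le\prod_{i\in G}e^{\lambda v_i(N)+\lambda^2/8}.
\]
Apply Lemma~\ref{lem:disjoint} to the groups. Then average over the loci with
$D_i\ge2$, using Hoeffding's lemma again. The moment generating function of the total
score is at most
\[
\exp\Big\{\lambda\sum_{D_i\le1}v_i(N_i)+\lambda\sum_{D_i\ge2}v_i(\infty)
+\frac{n\lambda^2}8\Big\}.
\]
Markov's inequality with $\lambda=4t/n$ gives the result.
\end{proof}

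\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Note that $2\le|\cX_i|\le1/p$. In this proof put
\[
L=\log(1/p),\qquad r=\lceil\log_2(1/p)\rceil,\qquad
R=\lceil r^3L/p^4\rceil,\qquad K=2rR^r .
\]

\emph{Step 1: a smaller list has a definite cost.}
Put $\rho_i(x,a)=\bar\varphi_i(x)-\varphi_i(x,a)\ge0$ and
\[
u_i=v_i(\infty)-v_i(N_i)=\min_{1\le|A|\le N_i}E\min_{a\in A}\rho_i(X_i,a)\in[0,1].
\]
Call locus $i$ \emph{active} if $u_i>0$. An active locus has $N_i<|\cX_i|\le1/p$,
since otherwise a list could contain a best call for every genotype. So it has at
most $r$ direct targets, each with at most $1/p$ levels. For active $i$ define
$\ell_i=\min(1,p\rho_i/u_i)$. We claim that, for nonempty $A$,
\begin{equation}\label{eq:gap}
E\min_{a\in A}\ell_i(X_i,a)\ \ge\
\begin{cases}
p&\text{if }|A|\le N_i,\\
p+p^2&\text{if }|A|<N_i.
\end{cases}
\end{equation}
For the first case, if $\min_{a\in A}\ell_i(x,a)=1$ for some $x$, that genotype alone
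contributes at least $p$. Otherwise
$\min_{a\in A}\ell_i=(p/u_i)\min_{a\in A}\rho_i$ everywhere, and the definition of
$u_i$ gives the bound. For the second case, some genotype contributes at least a
fraction $1/|\cX_i|\ge p$ of the expectation. Add to $A$ a call with zero loss at
that genotype. The new list has at most $N_i$ elements, and its expectation is at
most $1-p$ times the old one. So the old one is at least $p/(1-p)\ge p+p^2$.

From now on $\ell_i$ also denotes the random variable $\ell_i(X_i,a_i(Y))$. For a set
$J$ of active loci put $T_J=\sum_{i\in J}(p-\ell_i)$.

\emph{Step 2: one class.}
Fix $J$ and apply Lemma~\ref{lem:partition} to its target sets. The partition depends
on $\omega$ but not on $X$. Put $\theta_i=p+p^2$ for $i\in J_1$, and $\theta_i=p$ for
$i\in J\setminus J_1$. Fix a class $I$ and condition on all loci outside $I$.

For each joint value $h$ of the traits in $H_I$, let $Y^{[h]}_x$ be the output of the
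mechanism in which these traits are held at $h$. There are at most $e^{L|H_I|}$ such
values. For every $x$ we have $Y_x=Y_x^{[h]}$ when $h$ is the value that $H_I$ takes
in $Y_x$. Therefore, for $\lambda>0$,
\[
\exp\Big\{\lambda\sum_{i\in I}(\theta_i-\ell_i)\Big\}
\le\sum_h\prod_{i\in I}
\exp\Big[\lambda\big\{\theta_i-\ell_i\big(X_i,a_i(Y^{[h]}_X)\big)\big\}\Big].
\]
Each modified mechanism respects the disjoint sets $S_i\setminus H_I$, $i\in I$. For
$i\in J_1$, the set $S_i\setminus H_I$ has fewer than $N_i$ joint levels, by
Lemma~\ref{lem:partition}(ii). By Lemma~\ref{lem:disjoint}, \eqref{eq:gap} and
Hoeffding's lemma, each term on the right has conditional expectation at most
$e^{\lambda^2|I|/8}$. Markov's inequality now gives, for $z>0$,
\begin{equation}\label{eq:class}
P_\omega\Big\{\sum_{i\in I}(\theta_i-\ell_i)>
\sqrt{|I|\,(L|H_I|+z)/2}\Big\}\le e^{-z}.
\end{equation}

\emph{Step 3: the cost of the shared traits cancels.}
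With probability at least $1-Ke^{-z}$, none of the events in \eqref{eq:class} occurs.
Only classes inside $J_1$ have $H_I\ne\emptyset$. So, by the Cauchy--Schwarz
inequality and Lemma~\ref{lem:partition}(iii), we then have
\begin{align*}
T_J&=\sum_I\sum_{i\in I}(\theta_i-\ell_i)-p^2|J_1|\\
&\le\sum_{I\subseteq J_1}\sqrt{L|I||H_I|/2}+\sum_I\sqrt{|I|z/2}-p^2|J_1|\\
&\le|J_1|\sqrt{r^3L/R}+\sqrt{Knz/2}-p^2|J_1|\ \le\ \sqrt{Knz/2}.
\end{align*}
Thus, for every set $J$ of active loci and every $z>0$,
\begin{equation}\label{eq:tail}
P_\omega\big\{T_J>\sqrt{Knz/2}\big\}\le Ke^{-z}.
\end{equation}

\emph{Step 4: restoring the weights.}
Put
\[
\Delta=\sum_i\{\varphi_i(X_i,a_i(Y))-v_i(N_i)\},\qquad
U=\sum_i\{\bar\varphi_i(X_i)-v_i(\infty)\}.
\]
Then $\Delta=U+\sum_i\{u_i-\rho_i(X_i,a_i(Y))\}$. An inactive locus contributes at
most zero to the last sum, and an active one at most $(u_i/p)(p-\ell_i)$. With
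$J(s)=\{i:u_i>s\}$, it follows that
\[
\frac{p\,\Delta}{1+p}\le\frac p{1+p}\,U+\frac1{1+p}\int_0^1T_{J(s)}\,ds .
\]
The function $\Psi(t)=\exp\{[t]_+^2/(Kn)\}$ is convex and nondecreasing. By
\eqref{eq:tail},
\[
E\Psi(T_J)\le1+\int_0^\infty\tfrac12e^{z/2}Ke^{-z}\,dz=1+K .
\]
By Hoeffding's inequality $U$ also satisfies \eqref{eq:tail}, so $E\Psi(U)\le1+K$.
Jensen's inequality gives $E\Psi\{p\Delta/(1+p)\}\le1+K$. Hence
\[
P_\omega(\Delta>t)\le(1+K)\exp\{-p^2t^2/(4Kn)\},
\]
and we may take $C=4K/p^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
The score $p(Z_i+2)$ lies in $[0,1]$. We compute \eqref{eq:v} on the scale of $Z_i$.
A list of two guesses has value $1+1-2=0$. A guess together with abstention has
value $1+\frac12+\frac12-2=0$. The full list has value $3-2=1$. So loci with
$D_i\le1$ contribute at most $0$, and the others contribute at most $1$. Omitted loci
contribute $0$. Theorem~\ref{thm:main}(b) gives
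$P_\omega\{\sum_iZ_i>B(\omega)+t\}\le\exp(-2p^2t^2/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Omit the loci with $\delta_i=0$. For the others, let $a_i$ depend only on
$Y^{(i)}$ and select a largest of the four terms in \eqref{eq:delta}, the fourth term
corresponding to abstention. The $Z_i$ are then independent, lie in intervals of
length $1/p$, and have means $\delta_i$. Chebyshev's inequality gives the claim.

(b) For each block, take the minimizing population of Theorem~\ref{thm:one}(b). Form
an individual by drawing the mechanisms of the blocks independently from these
populations. The result has exactly the given observed distribution, so
$\widetilde B$ has the same law as before. In this population $B(\omega)$ is a sum of
independent Bernoulli variables with means $\delta_i$. Validity gives
$P\{\widetilde B>B(\omega)\}\le\alpha$, and Hoeffding's inequality gives
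$P\{B(\omega)>\sum_i\delta_i+t\sqrt n\}\le e^{-2t^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Suppose $D_i\le1$, and fix the other loci. By \eqref{eq:values}, the three genotypes
at locus $i$ give at most two trait vectors. If the homozygotes agree, monotonicity
forces the heterozygote to agree with them. So the heterozygote always agrees with
one of the homozygotes. Writing $h_y(x)=\ind(Y_x=y)$, we have
\begin{equation}\label{eq:cone}
h_y(1,x_{-i})\le h_y(0,x_{-i})+h_y(2,x_{-i})\qquad\text{for all $y$ and $x_{-i}$}.
\end{equation}

(a) By \eqref{eq:cone}, $P(Y_1=y,\ D_1\ge2)\ge[p_1(y)-p_0(y)-p_2(y)]_+$. Summing over
$y$ gives the lower bound.

For attainment we use the theorem of \citet{strassen}: two measures of equal mass on
a finite partially ordered set have a coupling with the first coordinate below the
second if and only if the second gives at least as much mass to every upper set. The
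pair $(p_0,p_1)$ satisfies this condition, and still does after $\min(p_0,p_1)$ is
subtracted from both. So there is a coupling with $Y_0\le Y_1$ and
$P(Y_0=Y_1=y)=\min\{p_0(y),p_1(y)\}$. The same holds for $(p_1,p_2)$. Given $Y_1=y$,
couple the two conditional laws so that the events $\{Y_0=y\}$ and $\{Y_2=y\}$
overlap as little as possible. Then
\begin{align*}
P(Y_1=y,\,Y_0\ne y,\,Y_2\ne y)
&=\big[p_1(y)-\min\{p_0(y),p_1(y)\}-\min\{p_1(y),p_2(y)\}\big]_+\\
&=\big[p_1(y)-p_0(y)-p_2(y)\big]_+ .
\end{align*}
All other individuals have at most two trait vectors, and receive a mechanism with
$D_1\le1$ as in the proof of Theorem~\ref{thm:one}.

(b) Let $J=\{i:D_i\le1\}$ and condition on the loci outside $J$. For a fixed $y$,
\[
E\Big\{h_y(X)\prod_{i\in J}(1+\theta W_i)\Big\}
=\sum_{x_J}h_y(x)\prod_{i\in J}\big\{\pi_i(x_i)+\theta\ind(y\in F_i)s(x_i)\big\}.
\]
All the factors are nonnegative, and \eqref{eq:cone} says that
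$\sum_{x_i}s(x_i)h_y(x)\le0$. Replacing the factors one at a time by $\pi_i(x_i)$
therefore cannot decrease the sum, so it is at most $Eh_y(X)$. Summing over $y$ shows
that $\prod_{i\in J}(1+\theta W_i)$ has conditional mean at most one.

For $i\notin J$ we have $0\le1+\theta W_i\le1+\theta\ind(X_i=1)/\pi_i(1)$, and the
right side has mean $1+\theta$. Hence
$E\prod_i(1+\theta W_i)\le e^{\theta B(\omega)}$. Now apply Markov's inequality and
the bound $\log(1+u)\ge u-u^2$ for $u\ge-1/2$.

(c) Let $F_i$ be the event that block $i$ shows a pattern for which its law satisfies
$p_1>p_0+p_2$, and take $\theta=p/(2\sqrt n)$. The $W_i$ are independent, bounded by
$1/p$, and have means $\delta_i^{\mathrm{mon}}$. So the bound in (b) is
$\sum_i\delta_i^{\mathrm{mon}}+O_P(\sqrt n)$. For the converse, fixing $\omega$ and
the other loci gives a monotone coupling of the three laws of block $i$. Part (a)
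therefore applies to each block. The product of the minimizing populations is
monotone, and the proof of Theorem~\ref{thm:sharp}(b) applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
(a) By \eqref{eq:values} and $2^r\ge k$, the individuals with $\min(D_1,r)=d$ produce
a law in $\cC_d$. So the distribution of $\min(D_1,r)$ lies in $\cN(Q)$.

Conversely, let $g$ take at most $2^d$ values. Encode $g(x)$ by $d$ unrecorded binary
traits, placed first in the ordering and each a function of $x$ alone. Make the
recorded traits functions of these. If an encoding trait is constant, replace it by
any nonconstant binary function of $x$, which the recorded traits ignore. This
mechanism produces $g$ and has $D_1=d$. Mixtures of such mechanisms realize every
$\nu\in\cN(Q)$.

(b) Take the call at locus $i$ to be $Y^{(i)}$, and use a common score
$\varphi\in[0,1]^{\cX_1\times\{0,1\}^b}$. Let $v_\varphi$ be the function
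\eqref{eq:v} for this score. Then
$\max_{Q'\in\cC_d}\langle\varphi,Q'\rangle=v_\varphi(2^d)$. By the minimax theorem,
\[
d_{\rm TV}\big(\widehat Q,\cC(\nu)\big)
=\max_\varphi\Big\{\langle\varphi,\widehat Q\rangle-\sum_d\nu_d\,v_\varphi(2^d)\Big\}.
\]
Each $v_\varphi(2^d)$ is a maximum of finitely many linear functions of $\varphi$.
Divide the cube of scores into finitely many polytopes on which all $r+1$ of them are
linear, and let $\Phi$ be the set of vertices. The maximum above is attained in
$\Phi$, and $\Phi$ depends only on $(k,b,\pi)$. Also
$v_\varphi(N_i)=v_\varphi(2^{\min(D_i,r)})$, since $v_\varphi(N)$ is constant for
$N\ge k$. Theorem~\ref{thm:main}(a) and a union bound give
\[
P_\omega\big\{d_{\rm TV}\big(\widehat Q,\cC(\nu_\omega)\big)>\varepsilon\big\}
\le|\Phi|\,C\,e^{-n\varepsilon^2/C}.
\]
Take $c=|\Phi|C$.

(c) We use the error bound of \citet{hoffman}: if a finite system of linear
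inequalities has a solution, then the distance from any point to the solution set is
at most a constant times the largest violation at that point. The set
$\Gamma=\{(\nu,Q'):Q'\in\cC(\nu)\}$ is the convex hull of finitely many points, so it
is described by finitely many linear inequalities. Its section $\cN(Q)$ is nonempty,
since it contains the point mass at $r$. It follows that, for some constant $c'$,
every $(\nu,Q')\in\Gamma$ has $\nu$ within distance $c'd_{\rm TV}(Q',Q)$ of $\cN(Q)$.
Each $\nu\in\widehat\cN$ has such a $Q'$ within $\sqrt{c\log(c/\alpha)/n}$ of
$\widehat Q$, and $d_{\rm TV}(\widehat Q,Q)=O_P(n^{-1/2})$. This proves the first
claim.

For the converse, draw the mechanisms of the $n$ blocks independently from the
population constructed in (a) for $\nu$. The pairs $(X_i,Y^{(i)})$ are independent
with law $Q$, so the confidence set has the same law as in the given population. It
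contains $\nu_\omega$ with probability at least $1-\alpha$. Here $\nu_\omega$ is the
empirical distribution of $n$ independent draws from $\nu$, so
$E\|\nu_\omega-\nu\|^2\le1/n$. Markov's inequality completes the proof.
\end{proof}

\end{document}
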